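\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\phi}{\varphi}

\title{Sharp Possibility Results for Clustering:\\ A Cube Law for Monotonic Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strazzeri and S\'anchez-Garc\'ia escaped Kleinberg's impossibility theorem by letting one expansive map $\eta$ govern how clusters are tightened and pulled apart. We ask which maps $\eta$ can be allowed if an algorithm must also recognise an ideal clustering under arbitrarily small noise. For every family of maps closed under a simple truncation, we show that this is possible exactly when $(\rho^+-1)(\rho^--1)\le4$, where $\rho^+$ and $\rho^-$ are the largest factors by which $\log(\eta(x)/x)$ can rise and fall. In particular, the maps with $\alpha x\le\eta(x)\le\beta x$ can all be allowed if and only if $\beta\le\alpha^3$. The bound is attained by a stopping rule for Single Linkage, whose form is essentially forced on three-level dendrograms. The same rule gives a sharp version of Kleinberg's theorem, with no map $\eta$ and no assumption about noise: if each distance changes independently by a factor in $[\alpha,\beta]$, then a scale-invariant, consistent algorithm can return all non-trivial partitions if and only if $\beta\le\alpha^3$. Both thresholds hold on every connected graph with at least four vertices.
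\end{abstract}

\section*{Introduction}

A clustering algorithm turns the pairwise distances in a finite set into a partition of that set. There is no agreed description of the right partition, so algorithms are often judged by the general properties, or axioms, that they satisfy. Kleinberg \cite{Kle} proved that three such properties are contradictory. Scale Invariance says that the unit of length is irrelevant, Richness that every partition can occur, and Consistency that the output survives when its clusters are tightened and moved apart.

The usual diagnosis is that Consistency allows too much, since tightening a cluster unevenly can create new clusters inside it. Strazzeri and S\'anchez-Garc\'ia \cite{SS} therefore proposed \emph{Monotonic Consistency}, in which an expansive map $\eta$ is applied to all the distances between clusters, and $\eta^{-1}$ to all the distances within them. They proved that their algorithm \texttt{SiR-Morse} satisfies this axiom together with Scale Invariance and Richness.

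In this article we ask which expansive maps should be allowed. Richness alone cannot decide, because it may be witnessed by special inputs that look nothing like the partition in question. We require instead that each non-trivial partition be returned on the most obvious input, where distances are $1$ within clusters and some $R>1$ between them, and on all sufficiently small perturbations of that input. The algorithm may choose both $R$ and the size of the perturbation. We call this \emph{Robust Richness}.

With all expansive maps allowed, this modest requirement brings the contradiction back (Section \ref{sec:critique}). A single map, arbitrarily close to the identity, can be enough. On the other hand, all convex maps can be allowed together, and so can all concave maps. Our main result locates the boundary between these cases. In its most symmetric form it is a cube law: \emph{the largest expansion factor may be the cube of the smallest, and no more}. The exponent comes from a competition between two gaps. If all factors lie in $[\alpha,\beta]$, the gap that defines the current clustering widens by a factor of at least $\alpha^2$, since both of its ends move, while any other gap widens by at most $\beta/\alpha$. We prove that this comparison is decisive for every algorithm.

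\emph{Related work.} The closest work is \cite{SS}, from which we take expansive maps, monotonic transformations and the setting for graphs. Kleinberg \cite[Theorem 3.1]{Kle} showed that a scale-invariant, consistent algorithm never returns both a partition and a proper refinement of it. Our impossibility proofs use his strategy of driving two inputs to a common one. He also considered omitting a trivial partition from Richness. Ackerman, Ben-David and Loker \cite{ABL} split Consistency into Inner and Outer Consistency, each of which still contradicts Scale Invariance and Richness.

The idea of forbidding ratios of distances to grow inside a cluster appears in the convergent consistency of K{\l}opotek and K{\l}opotek (see \cite[Property 25 and Theorem 26]{KK}) and in K{\l}opotek's relative consistency \cite{Klo}, both with possibility results. It corresponds to one endpoint, $\theta=1$, of our classification. For $0<\theta<1$ our axioms let ratios grow without bound, both inside and between clusters, provided that the separation grows fast enough. Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} require Consistency only when a number of clusters, determined from a cost function, does not change. Our conditions refer only to the factors by which distances change. Other possibility results fix the number of clusters \cite{ZB}, or return a hierarchy \cite{CM,KDGT}, so that no choice between nested partitions has to be made. We know of no earlier quantitative threshold between possibility and impossibility for these rates of expansion.

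\emph{Overview of results.} Section \ref{sec:axioms} introduces the axioms and a one-parameter collection $\cH_\theta$ of families of expansive maps. Section \ref{sec:linkage} gives an algorithm for each $\cH_\theta$ (Theorem \ref{thm:possibility}). Section \ref{sec:classification} shows that, under a regularity hypothesis that cannot be dropped, every compatible family lies in some $\cH_\theta$ (Theorem \ref{thm:main}). It also contains a uniqueness result (Theorem \ref{thm:uniqueness}). In Section \ref{sec:bounded} we remove the map $\eta$ and obtain the sharp form of Kleinberg's theorem (Theorem \ref{thm:bounded} and Corollary \ref{cor:kleinberg}). Section \ref{sec:graphs} extends the results to graph clustering.

\section{Monotonic Consistency and Robust Richness}\label{sec:axioms}

We first recall the axioms and explain why Monotonic Consistency has to be restricted. We then describe the restrictions that turn out to be optimal.

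\subsection{The axioms}

Throughout, $X$ is a set with $n\ge4$ points, and an \emph{edge} is a pair of distinct points. A \emph{distance} $d$ assigns a positive length to each edge; the triangle inequality is not required. A \emph{clustering algorithm} is any function $F$ from distances to partitions of $X$. The \emph{trivial} partitions are $\{X\}$ and the partition into singletons. We write $\cP\prec\cQ$ if $\cP$ is a proper refinement of $\cQ$. Since $n\ge4$, there are non-trivial partitions with $\cP\prec\cQ$.

A partition $\cP$ divides the edges into intra-cluster and inter-cluster edges. A distance $d'$ is a \emph{$\cP$-transformation} of $d$ if $d'\le d$ on the former and $d'\ge d$ on the latter. Kleinberg's axioms are the following.
\begin{itemize}
\item \textbf{Scale Invariance}: $F(\alpha d)=F(d)$ for all $d$ and all $\alpha>0$.
\item \textbf{Richness}: every partition is a value of $F$.
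\item \textbf{Consistency}: $F(d')=F(d)$ for every $F(d)$-transformation $d'$ of $d$.
\end{itemize}

An \emph{expansive map} is a continuous function $\eta\colon[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ and $\eta(y)-\eta(x)\ge y-x$ for $x\le y$. It is an increasing homeomorphism, and $\eta(x)\ge x$. As in \cite{SS}, the \emph{$\cP$-monotonic transformation of $d$ by $\eta$} is the distance equal to $\eta^{-1}\circ d$ on intra-cluster edges and to $\eta\circ d$ on inter-cluster edges. Each family $\cH$ of expansive maps gives an axiom.
\begin{itemize}
\item \textbf{$\cH$-Consistency}: $F(d')=F(d)$ if $d'$ is the $F(d)$-monotonic transformation of $d$ by some $\eta\in\cH$.
\end{itemize}
Monotonic Consistency is the case where $\cH$ contains all expansive maps.

For $R>1$, the \emph{block distance} $d_{\cP,R}$ equals $1$ on the intra-cluster edges of $\cP$ and $R$ on its inter-cluster edges.
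\begin{itemize}
\item \textbf{Robust Richness}: for each non-trivial partition $\cP$ there is $R>1$ such that $F(d)=\cP$ for all $d$ in some neighbourhood of $d_{\cP,R}$.
\end{itemize}
Trivial partitions are left out because their block distances are constant, and so indistinguishable up to scale. In Kleinberg's setting robustness is automatic: if $F(d)=\cP$ is non-trivial and $R$ is large, every distance near a suitable multiple of $d_{\cP,R}$ is a $\cP$-transformation of $d$. It becomes a separate requirement only when Consistency is weakened.

\begin{definition}
A family $\cH$ is \emph{compatible} if some clustering algorithm satisfies Scale Invariance, Robust Richness and $\cH$-Consistency.
\end{definition}

\subsection{A critique of Monotonic Consistency}\label{sec:critique}

Fix non-trivial partitions $\cP\prec\cQ$. For $0<a\le b\le c$, let $[a,b,c]$ be the distance equal to $a$ on the intra-cluster edges of $\cP$, to $c$ on the inter-cluster edges of $\cQ$, and to $b$ on the remaining edges. This is an ultrametric. If $a<b<c$, the non-trivial levels of its dendrogram are $\cP$ and $\cQ$.

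\begin{example}\label{ex:critique}
The family of all expansive maps is not compatible. Indeed, Robust Richness gives $R,R'>1$ such that, for all small $\varepsilon>0$,
\[
F([1,R,R+\varepsilon])=\cP\qquad\text{and}\qquad F([1,1+\varepsilon,R'])=\cQ .
\]
Transform the first distance by a map that is the identity on $[0,R]$ and steep afterwards. This gives $F([1,R,S])=\cP$ for all large $S$. Now put $a=\varepsilon/(R-1)$, and transform the second distance by a map with slope $1/a$ on $[0,a]$, slope $1$ on $[a,Ra]$, and a steep slope afterwards. This gives $F([a,Ra,Sa])=\cQ$ for all large $S$, against Scale Invariance.
\end{example}

In this example an imperceptible substructure, $1$ against $1+\varepsilon$, is magnified to the ratio $R$. This does not conflict with \cite[Section 1.5]{SS}, where monotonic transformations are shown to control \emph{differences} of intra-cluster distances. A scale-invariant algorithm, however, sees only \emph{ratios}. We therefore measure expansion multiplicatively.

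\subsection{Rates of expansion}

\begin{definition}
The \emph{rate} of an expansive map $\eta$ is the function $r_\eta(x)=\log(\eta(x)/x)\ge0$, for $x>0$. The \emph{rise} $\rho^+$ and the \emph{fall} $\rho^-$ of a family $\cH$ are the least numbers in $[1,\infty)$ such that
\[
r_\eta(y)\le\rho^+\,r_\eta(x)\quad\text{and}\quad r_\eta(x)\le\rho^-\,r_\eta(y)\qquad\text{for all }\eta\in\cH\text{ and }0<x\le y.
\]
Each is $\infty$ if no such number exists. For $\theta\in[0,1]$, let $\cH_\theta$ be the family of all expansive maps such that
\begin{equation}\label{eq:Htheta}
(1-\theta)\,r_\eta(y)\le(1+\theta)\,r_\eta(x)\quad\text{and}\quad\theta\,r_\eta(x)\le(2-\theta)\,r_\eta(y)\qquad\text{for all }0<x\le y.
\end{equation}
\end{definition}

\begin{example}
\leavevmode
\begin{enumerate}
\item $\cH_1$ consists of the maps with non-decreasing rate. It contains all convex expansive maps.
\item $\cH_0$ consists of the maps with non-increasing rate. It contains all concave expansive maps.
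\item $\cH_{1/2}$ consists of the maps for which there is $\alpha\ge1$ with $\alpha x\le\eta(x)\le\alpha^3x$ for all $x$.
\end{enumerate}
Each $\cH_\theta$ is closed under composition, because $r_{\eta_2\circ\eta_1}=r_{\eta_1}+r_{\eta_2}\circ\eta_1$.
\end{example}

We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:hyperbola}
A family $\cH$ is contained in some $\cH_\theta$ if and only if $(\rho^+-1)(\rho^--1)\le4$. None of the families $\cH_\theta$ contains another.
\end{lemma}
\begin{proof}
By \eqref{eq:Htheta}, the inclusion $\cH\subseteq\cH_\theta$ means that
\[
\rho^+-1\le\frac{2\theta}{1-\theta}\qquad\text{and}\qquad\rho^--1\le\frac{2(1-\theta)}{\theta}.
\]
As $\theta$ varies, this pair of bounds runs through $(0,\infty)$, $(\infty,0)$ and all pairs of positive numbers with product $4$. This proves the first claim. For $\rho\ge1$, the map with slope $e$ on $[0,1]$ and slope $e^\rho$ afterwards has rise $\rho$ and fall $1$, and exchanging the slopes exchanges the rise and the fall. One bound above strictly increases with $\theta$ and the other strictly decreases, so the second claim follows.
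\end{proof}

Given $0<x_1\le x_2$, the \emph{truncation} of $\eta$ to $[x_1,x_2]$ is the continuous map that agrees with $\eta$ on this interval and has constant rate on $(0,x_1]$ and on $[x_2,\infty)$. It is again expansive. We call $\eta$ \emph{unimodal} if its rate is non-decreasing up to some point of $[0,\infty]$ and non-increasing beyond it.

\begin{definition}
A family is \emph{regular} if it contains all truncations of each of its members that is not unimodal.
\end{definition}

Thus families defined by bounds on the rate, such as $\cH_\theta$, are regular. So is every family of unimodal maps, even one with a single member.

\section{$\theta$-Linkage}\label{sec:linkage}

The scale-$\alpha$ stopping rule for Single Linkage fails Monotonic Consistency \cite[Section 1.6]{SS}. In this section we give a stopping rule that satisfies $\cH_\theta$-Consistency.

\subsection{Merge heights}

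We use the standard description of Single Linkage by a minimum spanning tree \cite{GR}. Examine the edges in order of increasing length, breaking ties by a fixed ordering of the edges. Accept an edge if it joins two different components of the graph of edges accepted so far. The \emph{merge heights} $h_1(d)\le\dots\le h_{n-1}(d)$ are the lengths of the accepted edges. Let $\cP_j(d)$ be the partition into components after $j$ edges have been accepted. It is non-trivial for $1\le j\le n-2$.

The first assertion below is the known Consistency of Single Linkage with a fixed number of clusters \cite{Kle}.

\begin{lemma}\label{lem:heights}
Let $1\le j\le n-2$, let $\cP=\cP_j(d)$, and let $d'$ be a $\cP$-transformation of $d$. Then $\cP_j(d')=\cP$. Moreover, for every increasing homeomorphism $\xi$ of $[0,\infty)$:
\begin{itemize}
\item[(i)] if $d'\le\xi\circ d$ on the intra-cluster edges, then $h_i(d')\le\xi(h_i(d))$ for $i\le j$;
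\item[(ii)] if $d'\le\xi\circ d$ on the inter-cluster edges, then $h_i(d')\le\xi(h_i(d))$ for $i>j$.
\end{itemize}
Both statements also hold with the inequalities involving $\xi$ reversed.
\end{lemma}
\begin{proof}
The first $j$ edges accepted for $d$ precede every inter-cluster edge, since an inter-cluster edge examined earlier would have been accepted. Under $d'$ these $j$ edges are no longer, and the inter-cluster edges are no shorter, so they still precede every inter-cluster edge. They span the clusters of $\cP$. Hence the procedure for $d'$ reaches $\cP$ before examining any inter-cluster edge, and $\cP_j(d')=\cP$.

It follows that the merge heights of both distances have the following description. For $i\le j$, $h_i$ is the least $t$ such that the intra-cluster edges of length at most $t$ form a graph on $X$ with at most $n-i$ components. For $i>j$, $h_i$ is the least $t$ such that all intra-cluster edges, together with the inter-cluster edges of length at most $t$, form a graph with at most $n-i$ components. If $d'\le\xi\circ d$ on one class of edges, every edge of that class with $d\le t$ has $d'\le\xi(t)$. This gives (i) and (ii). For the reversed inequalities, exchange $d$ with $d'$ and $\xi$ with $\xi^{-1}$.
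\end{proof}

\subsection{The algorithm}

Fix $\theta\in[0,1]$. For $1\le j\le n-2$ define the score
\[
\sigma_j(d)=\log h_{j+1}(d)-\theta\log h_j(d)-(1-\theta)\log h_{n-1}(d).
\]
Put $\tau_0=-1$, $\tau_1=1$, and $\tau_\theta=0$ for $0<\theta<1$.

\begin{definition}
\emph{$\theta$-Linkage} is the algorithm $L_\theta(d)=\cP_j(d)$, where $j$ is the least index with $\sigma_j(d)>\tau_\theta$, or $j=n-2$ if there is none. The algorithm $L^*_\theta$ agrees with $L_\theta$ unless all merge heights are equal. In that case it returns the singletons if $d$ is constant, and $\{X\}$ otherwise.
\end{definition}

For $0<\theta<1$, the rule is to stop as soon as the next merge height exceeds the weighted geometric mean of the current and the final ones:
\[
h_{j+1}>h_j^{\,\theta}\,h_{n-1}^{\,1-\theta}.
\]
If $h_1<h_{n-1}$, this inequality holds for the largest $j$ with $h_j<h_{n-1}$, and it never holds when $h_j=h_{j+1}$. The output is then the set of components of the edges of length at most $h_j$, for the chosen $j$. So, for $0<\theta<1$, the algorithm $L_\theta^*$ depends neither on the tie-breaking order nor on any labelling of the points.

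\begin{lemma}\label{lem:test}
Let $L_\theta(d)=\cP_j(d)=\cP$, let $d'$ be a $\cP$-transformation of $d$, and put $p_i=|\log(h_i(d')/h_i(d))|$. Then $L_\theta(d')=\cP$ provided that
\begin{align}
(1-\theta)\,p_{n-1}&\le\theta\,p_j+p_{j+1},\label{eq:A}\\
\theta\,p_i&\le p_{i+1}+(1-\theta)\,p_{n-1}\qquad\text{for all }i<j.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:heights} with $\xi$ the identity, $\log h_i$ decreases by $p_i$ for $i\le j$ and increases by $p_i$ for $i>j$. So \eqref{eq:A} says that $\sigma_j(d')\ge\sigma_j(d)$, and \eqref{eq:B} says that $\sigma_i(d')\le\sigma_i(d)$ for $i<j$. The algorithm therefore chooses the same index $j$ for $d'$, and $\cP_j(d')=\cP$.
\end{proof}

\subsection{A possibility theorem}

\begin{theorem}\label{thm:possibility}
For every $\theta\in[0,1]$, both $L_\theta$ and $L^*_\theta$ satisfy Scale Invariance, Robust Richness and $\cH_\theta$-Consistency. In addition, $L^*_\theta$ satisfies Richness.
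\end{theorem}
\begin{proof}
(\textbf{Scale Invariance}) Scaling changes neither the order of the edges nor the scores.

\smallskip
(\textbf{Robust Richness}) Let $\cP$ be non-trivial, with $n-j$ clusters. If $d$ is close to $d_{\cP,R}$, all intra-cluster edges are examined first, so $\cP_j(d)=\cP$. The first $j$ merge heights are close to $1$ and the others are close to $R$. Hence $\sigma_i(d)$ is close to $-(1-\theta)\log R$ for $i<j$, and $\sigma_j(d)$ is close to $\theta\log R$. For $R>e$ we have $-(1-\theta)\log R<\tau_\theta<\theta\log R$, so both algorithms return $\cP$.

\smallskip
(\textbf{Richness}) It remains to obtain the trivial partitions from $L^*_\theta$. A constant distance gives the singletons. The distance equal to $2$ on one edge and to $1$ on all others gives $\{X\}$.

\smallskip
(\textbf{$\cH_\theta$-Consistency}) Let $L_\theta(d)=\cP_j(d)=\cP$, and let $d'$ be the $\cP$-monotonic transformation of $d$ by an expansive map $\eta$. By Lemma \ref{lem:heights}, $h_i(d')=\eta^{-1}(h_i(d))$ for $i\le j$ and $h_i(d')=\eta(h_i(d))$ for $i>j$. Therefore
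\begin{equation}\label{eq:z}
p_i=r_\eta(x_i),\qquad\text{where}\quad x_i=\begin{cases}\eta^{-1}(h_i(d))&\text{if }i\le j,\\ h_i(d)&\text{if }i>j,\end{cases}
\end{equation}
and $x_1\le\dots\le x_{n-1}$. If $\eta\in\cH_\theta$, then \eqref{eq:Htheta} gives
\begin{align*}
(1-\theta)\,p_{n-1}&\le(1+\theta)\min\{p_j,p_{j+1}\}\le\theta\,p_j+p_{j+1},\\
\theta\,p_i&\le(2-\theta)\min\{p_{i+1},p_{n-1}\}\le p_{i+1}+(1-\theta)\,p_{n-1}\qquad(i<j).
\end{align*}
By Lemma \ref{lem:test}, $L_\theta(d')=\cP$.

Now consider $L_\theta^*$. If $h_1(d)<h_{n-1}(d)$, then $h_1(d')\le h_1(d)<h_{n-1}(d)\le h_{n-1}(d')$, so $L^*_\theta$ agrees with $L_\theta$ on both distances. Otherwise $L^*_\theta(d)$ is trivial, and the transformed distance is $\eta\circ d$ or $\eta^{-1}\circ d$. Its merge heights are again all equal, and it is constant exactly when $d$ is. The output is thus unchanged.
\end{proof}

\section{Classification of Compatible Families}\label{sec:classification}

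We now prove that Theorem \ref{thm:possibility} is optimal. Unlike in Example \ref{ex:critique}, we may have only one or two maps at our disposal, so we cannot simply write down a common transformation of two inputs. We find one by iterating the maps and using the topology of the plane.

\subsection{Monotonic transformations in the plane}

Fix non-trivial partitions $\cP\prec\cQ$. Up to scale, the ultrametric $[a,b,c]$ is determined by its two gaps $u=\log(b/a)$ and $v=\log(c/b)$. For a scale-invariant algorithm $F$, we write
\[
F\langle u,v\rangle=F([1,e^u,e^{u+v}]),\qquad u,v\ge0.
\]
The block distances of $\cP$ lie on the axis $v=0$, and those of $\cQ$ on the axis $u=0$.

Let $f$ be an increasing homeomorphism of $\R$ with $\phi(t):=f(t)-t\ge0$. For $t\in\R$, define a map $T_t$ from $W=(0,\infty)\times[0,\infty)$ to itself by
\begin{equation}\label{eq:T}
\begin{aligned}
T_t(u,v)&=\big(f(t)-f^{-1}(t-u),\ f(t+v)-f(t)\big)\\
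&=\big(u+\phi(s)+\phi(t),\ v+\phi(t+v)-\phi(t)\big),
\end{aligned}
\end{equation}
where $s=f^{-1}(t-u)\le t-u$. By the first formula, $T_t$ is the product of an open embedding of $(0,\infty)$ and a homeomorphism of $[0,\infty)$. Hence it is continuous and open.

If $f(t)=\log\eta(e^t)$, then $\phi(t)=r_\eta(e^t)$. In this case $T_t$ describes the effect on the gaps of rescaling so that $b=e^t$ and then applying the $\cP$-monotonic transformation by $\eta$.

\begin{lemma}\label{lem:path}
Let $\lambda>0$. Suppose that $\phi(t)$ has a finite limit $\ell$ as $t\to-\infty$, and that $\sup\phi>(1+2\lambda)\ell$. Let $U$ be an open subset of $W$ that meets the axis $v=0$ and satisfies $T_t(U)\subseteq U$ for all $t$. Then there is a continuous path $[0,\infty)\to U$, starting on that axis, along which $v-\lambda u\to+\infty$.
\end{lemma}
\begin{proof}
Choose a value $M>(1+2\lambda)\ell$ of $\phi$, and let $w$ be the least point with $\phi(w)=M$. Then $M>0$, and $\phi<M$ on $(-\infty,w)$. Choose $\varepsilon>0$ so small that
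\[
M-\ell>3\varepsilon\qquad\text{and}\qquad\omega:=M-(1+2\lambda)(\ell+\varepsilon)>0,
\]
and choose $t_0<w$ with $|\phi(t)-\ell|\le\varepsilon$ for all $t\le t_0$.

First we show that $U$ contains a half-line of the axis. Every $T_t$ preserves the axis, and $T_w$ increases $u$ by at least $M$. So $U$ contains a point $(u_*,0)$ with $u_*\ge w-t_0$. For any $u\ge u_*$, the increment $\phi(s)+\phi(t)$ in \eqref{eq:T} is at most $2\ell+2\varepsilon$ when $t=t_0$, and at least $M+\ell-\varepsilon$ when $t=w$. By continuity in $t$, it takes every value in the interval $[2\ell+2\varepsilon,\,M+\ell-\varepsilon]$. This interval has positive length and consists of positive numbers, so every sufficiently large number is a finite sum of its elements. Hence $[u_0,\infty)\times\{0\}\subseteq U$ for some $u_0>0$.

Next consider the continuous map $T(u,v)=T_{w-v}(u,v)$, which sends $U$ into itself. It increases $v$ by $M-\phi(w-v)$. We need two properties.
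\begin{enumerate}
\item For each $\delta>0$, this increment has a positive lower bound on $\{v\ge\delta\}$. Indeed, $\phi<M$ on $(-\infty,w-\delta]$, and $\phi$ tends to $\ell<M$ at $-\infty$.
\item If $v\ge w-t_0$, then $T$ increases $v-\lambda u$ by at least $\omega$. Indeed, here $s\le t=w-v\le t_0$, so $v$ increases by at least $M-\ell-\varepsilon$ and $u$ by at most $2(\ell+\varepsilon)$.
\end{enumerate}

We have $T(u_0,0)=(u_1,0)$ with $u_1>u_0$. By compactness, $U$ contains a rectangle $[u_0,u_1+1]\times[0,\delta_0]$ with $\delta_0>0$. For small $\delta>0$, both $z=(u_0,\delta)$ and $T(z)$ lie in this rectangle. The segment $S$ from $z$ to $T(z)$ then lies in $U\cap\{v\ge\delta\}$. Follow the vertical segment from $(u_0,0)$ to $z$, and then $S,T(S),T^2(S),\dots$ in turn. This is a continuous path in $U$. By the first property, $T^k(S)\subseteq\{v\ge w-t_0\}$ for all large $k$. By the second, the minimum of $v-\lambda u$ on $T^k(S)$ tends to $+\infty$.
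\end{proof}

\subsection{An impossibility theorem}

\begin{theorem}\label{thm:impossibility}
Let $\eta_1$ and $\eta_2$ be expansive maps, possibly equal. Suppose that the limits $\ell_1=\lim_{x\to0}r_{\eta_1}(x)$ and $\ell_2=\lim_{x\to\infty}r_{\eta_2}(x)$ exist and are finite, and that, for some $\lambda>0$,
\[
\sup r_{\eta_1}>(1+2\lambda)\,\ell_1\qquad\text{and}\qquad\sup r_{\eta_2}>(1+2/\lambda)\,\ell_2 .
\]
Then the family $\{\eta_1,\eta_2\}$ is not compatible.
\end{theorem}
\begin{proof}
Suppose that $F$ satisfies Scale Invariance, Robust Richness and $\{\eta_1,\eta_2\}$-Consistency. Put $f_i(t)=\log\eta_i(e^t)$.

Let $U$ be the interior, in $W$, of the set where $F\langle u,v\rangle=\cP$. It meets the axis $v=0$ by Robust Richness. The maps $T_t$ associated with $f_1$ preserve the condition $F\langle u,v\rangle=\cP$ and are open, so they send $U$ into itself. Lemma \ref{lem:path} gives a path $\gamma_\cP$, starting on the positive $u$-axis, along which $F=\cP$ and $v-\lambda u\to+\infty$.

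For $\cQ$ we reflect the picture. The $\cQ$-monotonic transformation by $\eta_2$ acts on the logarithms $(y_0,y_1,y_2)$ of $(a,b,c)$ by $(f_2^{-1},f_2^{-1},f_2)$. Put $\tilde f(t)=-f_2^{-1}(-t)$. On the reflected triple $(-y_2,-y_1,-y_0)$, whose gaps are $(v,u)$, the transformation acts by $(\tilde f^{-1},\tilde f,\tilde f)$. So, in the coordinates $(v,u)$, it is described by the maps \eqref{eq:T} associated with $\tilde f$. The function
\[
\tilde f(t)-t=r_{\eta_2}\big(\eta_2^{-1}(e^{-t})\big)
\]
has the same supremum as $r_{\eta_2}$, and tends to $\ell_2$ as $t\to-\infty$. We may therefore repeat the previous paragraph with $1/\lambda$ in place of $\lambda$. This gives a path $\gamma_\cQ$, starting on the positive $v$-axis, along which $F=\cQ$ and $v-\lambda u\to-\infty$.

Both paths are unbounded. The part of $\gamma_\cP$ in $\{v\le\lambda u\}$ and the part of $\gamma_\cQ$ in $\{v\ge\lambda u\}$ are bounded, and they contain the two starting points. Choose $N$ so that $u+v<N$ on these parts, and stop each path when it first meets the line $u+v=N$. We obtain two paths in the triangle $\{u,v\ge0,\ u+v\le N\}$. Going anticlockwise round its boundary from the origin, we meet the start of $\gamma_\cP$, the end of $\gamma_\cQ$ (where $v<\lambda u$), the end of $\gamma_\cP$ (where $v>\lambda u$), and the start of $\gamma_\cQ$. By the Jordan curve theorem, two paths in a closed disc whose endpoints alternate on the boundary must meet. At a common point, $\cP=F\langle u,v\rangle=\cQ$, a contradiction.
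\end{proof}

\begin{remark}
The proof evaluates $F$ only on ultrametrics, so the theorem remains true if the algorithm and the axioms are restricted to metrics, or even to ultrametrics. Nor is it an artefact of ties. Suppose that Robust Richness is required only outside a meagre subset of each neighbourhood. Take $U$ to be the set of $(u,v)\in W$ such that $F=\cP$ outside a meagre subset of some neighbourhood of $[1,e^u,e^{u+v}]$ in the space of all distances, and do the same for $\cQ$. These two sets are open. They are invariant, because scalings and monotonic transformations are homeomorphisms of that space, and they are disjoint by Baire's theorem. The proof then applies unchanged.
\end{remark}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $\cH$ be a regular family of expansive maps, with rise $\rho^+$ and fall $\rho^-$. The following are equivalent:
\begin{itemize}
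\item[(i)] $\cH$ is compatible;
\item[(ii)] $(\rho^+-1)(\rho^--1)\le4$;
\item[(iii)] $\cH\subseteq\cH_\theta$ for some $\theta\in[0,1]$;
\item[(iv)] some algorithm satisfies Scale Invariance, Richness, Robust Richness and $\cH$-Consistency.
\end{itemize}
Consequently, the $\cH_\theta$ are exactly the maximal families among those that are regular and compatible.
\end{theorem}
\begin{proof}
Lemma \ref{lem:hyperbola} gives (ii)$\Rightarrow$(iii), Theorem \ref{thm:possibility} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear.

Suppose that (ii) fails. Then there is $\lambda\in(0,\infty)$ with $\rho^+>1+2\lambda$ and $\rho^->1+2/\lambda$. Choose $\eta\in\cH$ and $x<y$ with $r_\eta(y)>(1+2\lambda)r_\eta(x)$. If $\eta$ is unimodal, its rate is non-decreasing on $(0,x]$, since it takes a larger value later. The rate then has a limit $\ell_1\le r_\eta(x)$ at $0$, and we put $\eta_1=\eta$. Otherwise, let $\eta_1\in\cH$ be the truncation of $\eta$ to $[x,y]$, for which $\ell_1=r_\eta(x)$. In both cases $\sup r_{\eta_1}>(1+2\lambda)\ell_1$.

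Similarly, choose $\eta\in\cH$ and $x<y$ with $r_\eta(x)>(1+2/\lambda)r_\eta(y)$. Either $\eta$ or its truncation to $[x,y]$ is a map $\eta_2\in\cH$ whose rate has a limit $\ell_2\le r_\eta(y)$ at infinity, and $\sup r_{\eta_2}>(1+2/\lambda)\ell_2$. By Theorem \ref{thm:impossibility}, (i) fails.

The last assertion follows because each $\cH_\theta$ is regular and none contains another.
\end{proof}

\begin{corollary}[The cube law]\label{cor:cube}
Let $1\le\alpha\le\beta$. The family of expansive maps with $\alpha x\le\eta(x)\le\beta x$ for all $x$ is compatible if and only if $\beta\le\alpha^3$.
\end{corollary}
\begin{proof}
If $\beta\le\alpha^3$, the family lies in $\cH_{1/2}$. Otherwise, apply Theorem \ref{thm:impossibility} with $\lambda=1$, where $\eta_1$ has slope $\alpha$ on $[0,1]$ and slope $\beta$ afterwards, and $\eta_2$ has these slopes in the opposite order.
\end{proof}

\begin{example}
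Theorem \ref{thm:main} also decides the compatibility of single unimodal maps.
\begin{enumerate}
\item Let $\eta$ have slope $1$, except on one compact interval in $(0,\infty)$ where it has a larger constant slope. Its rate starts at $0$, rises, and decays to $0$. So $\rho^+=\rho^-=\infty$, and $\{\eta\}$ is not compatible, however close $\eta$ is to the identity.
\item For $K\ge2$, let $\eta$ have slope $2$ outside $[1,2]$ and be affine on $[1,2]$, with $\eta(2)=2K$. Then $\rho^+=\rho^-=\log_2K$, and $\{\eta\}$ is compatible if and only if $K\le8$.
\end{enumerate}
\end{example}

For a family that is not regular, condition (ii) is still sufficient and Theorem \ref{thm:impossibility} still applies. We do not claim a classification of such families, and the next example shows that (ii) need not be necessary for them.

\begin{example}
Let $\eta(x)=100x$ outside $[1,34]$, let $\eta(33)=132$, and let $\eta$ be affine on $[1,33]$ and on $[33,34]$. This map is expansive. Its rate has maximum $\log100$ and dips to $\log4$, so $\rho^+=\rho^->3$. In the notation of \eqref{eq:z}, if $i\le j<k$ then $x_k\ge\eta(x_i)$, so $x_i$ and $x_k$ cannot both lie in $(1,34)$. Hence one of $p_i$ and $p_k$ equals the maximal rate. Applied to the pairs $(j,j+1)$ and $(i+1,n-1)$, this gives \eqref{eq:A} and \eqref{eq:B} for $\theta=1/2$. So $L_{1/2}$ is $\{\eta\}$-Consistent, and $\{\eta\}$ is compatible.
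\end{example}

\subsection{A uniqueness theorem}

For the maximal families with $0<\theta<1$, the geometric mean in $\theta$-Linkage is not a matter of choice. Every algorithm must use it to decide between the levels of a three-level dendrogram.

\begin{theorem}\label{thm:uniqueness}
Let $0<\theta<1$, and let $F$ satisfy Scale Invariance, Robust Richness and $\cH_\theta$-Consistency. For all non-trivial $\cP\prec\cQ$ there are constants $0<\kappa_1\le\kappa_2$ such that, for $a<b<c$,
\[
F([a,b,c])=\begin{cases}\cP&\text{if }b>\kappa_2\,a^\theta c^{1-\theta},\\ \cQ&\text{if }b<\kappa_1\,a^\theta c^{1-\theta}.\end{cases}
\]
If $F([a,b,c])$ is always a level of the dendrogram, that is, $\cP$, $\cQ$ or a trivial partition, then we can take $\kappa_1=\kappa_2$.
\end{theorem}
\begin{proof}
Put $\psi(u,v)=\theta u-(1-\theta)v=\log\big(b/(a^\theta c^{1-\theta})\big)$. Let $z=(u,v)$ and $z'=(u',v')$ have positive coordinates, and let $[a,b,c]$ have gaps $z$. We first prove two implications.

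\smallskip
(a) \emph{If $F\langle z\rangle=\cP$, $v'\ge v$ and $\psi(z')\ge\psi(z)$, then $F\langle z'\rangle=\cP$.}

Put $p=(u'-u)/2$ and $q=p+v'-v$. The hypotheses give $0\le p\le q$ and $(1-\theta)q\le(1+\theta)p$. Let $r$ be continuous and non-decreasing, equal to $p$ on $(0,b]$ and to $q$ on $[c,\infty)$. Then $\eta(x)=xe^{r(x)}$ is expansive and lies in $\cH_\theta$. The $\cP$-monotonic transformation by $\eta$ gives $[ae^{-p},be^p,ce^q]$, whose gaps are $z'$.

\smallskip
(b) \emph{If $F\langle z\rangle=\cQ$, $u'\ge u$, $\psi(z')\le\psi(z)$ and $v'-v\ge V(u):=-2\log(1-e^{-u})$, then $F\langle z'\rangle=\cQ$.}

Put $p=(v'-v)/2$ and $q=p+u'-u$. Now $0<p\le q$ and $\theta q\le(2-\theta)p$. Let $\eta(x)=e^qx$ for $x\le ae^{-q}$, let $\eta(x)=e^px$ for $x\ge be^{-p}$, and let $\eta$ be affine in between. The middle slope is
\[
\frac{b-a}{be^{-p}-ae^{-q}}\ge(1-e^{-u})\,e^p\ge1,
\]
so $\eta$ is expansive. Its rate is non-increasing from $q$ to $p$, so $\eta\in\cH_\theta$. The $\cQ$-monotonic transformation by $\eta$ gives $[ae^{-q},be^{-p},ce^p]$, whose gaps are $z'$.

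\smallskip
By Robust Richness there are $u_0,v_0,\varepsilon>0$ such that $F=\cP$ on $\{u_0\}\times(0,\varepsilon]$ and $F=\cQ$ on $(0,\varepsilon]\times\{v_0\}$. If $\psi(u,v)\ge\theta u_0$, then (a), applied from the point $(u_0,\min\{v,\varepsilon\})$, gives $F\langle u,v\rangle=\cP$. Suppose instead that $\psi(u,v)\le-(1-\theta)(v_0+V(\varepsilon))$, so that $v\ge v_0+V(\varepsilon)$. If $u\ge\varepsilon$, apply (b) from $(\varepsilon,v_0)$. If $u<\varepsilon$, start from $(u,v_0)$ and apply the $\cQ$-monotonic transformation by the linear map of slope $e^{(v-v_0)/2}$. Either way $F\langle u,v\rangle=\cQ$. This proves the first assertion.

Next we show that $F\langle z\rangle$ is never trivial. Given $z$ and $z'$, choose an increasing bijection $\xi$ of $[0,\infty)$, with finitely many linear pieces, that sends an ultrametric with gaps $z$ to one with gaps $z'$. Its slopes lie in $[1/K,K]$ for some $K$. The maps $\Lambda\xi(x)$ and $\xi^{-1}(\Lambda x)$ have slopes in $[\Lambda/K,\Lambda K]$, so they belong to $\cH_\theta$ for large $\Lambda$. The monotonic transformation by the first map, for the partition into singletons, takes the gaps $z$ to $z'$. So does the transformation by the second map, for $\{X\}$. Hence a trivial value at $z$ would be the value at every $z'$, against the first assertion.

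Under the additional hypothesis, $F\langle z\rangle$ is therefore always $\cP$ or $\cQ$. Suppose that $F\langle z_1\rangle=\cP$, $F\langle z_2\rangle=\cQ$ and $\psi(z_1)\le\psi(z_2)$. The point $z'=z_2+N(1-\theta,\theta)$ has $\psi(z')=\psi(z_2)$. For large $N$, (a) gives $F\langle z'\rangle=\cP$ and (b) gives $F\langle z'\rangle=\cQ$, which is absurd. So $\psi$ is larger at every point with value $\cP$ than at every point with value $\cQ$. We can thus take $\log\kappa_1=\log\kappa_2=\inf\{\psi(z):F\langle z\rangle=\cP\}$.
\end{proof}

\section{A Sharp Form of Kleinberg's Theorem}\label{sec:bounded}

In \cite{SS}, the contradiction is avoided because one map acts on all edges, so that equal distances of the same kind are treated equally. Lemma \ref{lem:test} suggests that bounds on the rates may suffice by themselves. In this section we let every edge change independently, as Kleinberg does. The same threshold appears, and Robust Richness is no longer needed for the impossibility.

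Let $I=[\alpha_1,\beta_1]$ and $J=[\alpha_2,\beta_2]$ be compact intervals in $[1,\infty)$.
\begin{itemize}
\item \textbf{$(I,J)$-Consistency}: $F(d')=F(d)$ whenever $d/d'\in I$ on every intra-cluster edge of $F(d)$ and $d'/d\in J$ on every inter-cluster edge.
\end{itemize}

\begin{theorem}\label{thm:bounded}
Put $A=\log(\beta_1/\alpha_1)$, $B=\log(\beta_2/\alpha_2)$ and $g=\log(\alpha_1\alpha_2)$.
\begin{itemize}
\item[(i)] If $AB\le g^2$, there is $\theta\in[0,1]$ with $(1-\theta)B\le\theta g$ and $\theta A\le(1-\theta)g$. For every such $\theta$, the algorithm $L_\theta$ is $(I,J)$-Consistent.
\item[(ii)] If $AB>g^2$, no scale-invariant, $(I,J)$-Consistent algorithm has two non-trivial partitions $\cP\prec\cQ$ among its values.
\end{itemize}
Hence a scale-invariant, $(I,J)$-Consistent algorithm returning every non-trivial partition exists if and only if $AB\le g^2$.
\end{theorem}
\begin{proof}
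(i) Take $\theta=0$ if $B=0$, and $\theta=B/(B+g)$ otherwise. This satisfies both inequalities. Now let $\theta$ be any solution, let $L_\theta(d)=\cP_j(d)$, and let $d'$ be as in the axiom. Lemma \ref{lem:heights}, with linear maps $\xi$, gives $p_i\in\log I$ for $i\le j$ and $p_i\in\log J$ for $i>j$. Hence
\begin{align*}
(1-\theta)(p_{n-1}-p_{j+1})&\le(1-\theta)B\le\theta g\le\theta(p_j+p_{j+1}),\\
\theta(p_i-p_{i+1})&\le\theta A\le(1-\theta)g\le(1-\theta)(p_{i+1}+p_{n-1})\qquad(i<j).
\end{align*}
These rearrange to \eqref{eq:A} and \eqref{eq:B}, so Lemma \ref{lem:test} applies.

\smallskip
(ii) Suppose that $F(d)=\cP$ and $F(d')=\cQ$. Since $AB>g^2$, there is a rational $\lambda>0$ with $\lambda g<B$ and $g/\lambda<A$. Choose $\varepsilon>0$ so small that $g'=g+2\varepsilon$ satisfies $\varepsilon+\lambda g'<B$ and $\varepsilon+g'/\lambda<A$. Put $x=\log\alpha_1+\varepsilon$ and $y=\log\alpha_2+\varepsilon$, so that $x+y=g'$. Then $x$ and $x+g'/\lambda$ are interior points of $\log I$, while $y$ and $y+\lambda g'$ are interior points of $\log J$.

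Divide the edges into three classes, as in Section \ref{sec:critique}: those inside a cluster of $\cP$, the other edges inside a cluster of $\cQ$, and those between clusters of $\cQ$. Define two functions on the edges by their values on these classes:
\[
D_\cP=(-x,\ y,\ y+\lambda g'),\qquad D_\cQ=(-x-g'/\lambda,\ -x,\ y).
\]
Their successive differences are $(g',\lambda g')$ and $(g'/\lambda,g')$. Therefore $D_\cP-\lambda D_\cQ$ is constant.

Let $N$ be a large integer such that $\lambda N$ is an integer. Adding $D_\cP+(\log d'-\log d)/N$ to the logarithm of a distance is a change permitted by the axiom for the partition $\cP$. Doing so $N$ times, starting from $d$, gives $F(d'e^{ND_\cP})=\cP$. Adding $D_\cQ$ is permitted for $\cQ$. Doing so $\lambda N$ times, starting from $d'$, gives $F(d'e^{\lambda ND_\cQ})=\cQ$. These two distances are proportional, contradicting Scale Invariance.

The last assertion follows from (i), (ii) and Theorem \ref{thm:possibility}.
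\end{proof}

\begin{corollary}\label{cor:kleinberg}
Let $1\le\alpha\le\beta$, and restrict Kleinberg's Consistency to transformations in which every distance is divided, or multiplied, by a factor in $[\alpha,\beta]$. A scale-invariant algorithm that satisfies this axiom and returns every non-trivial partition exists if and only if $\beta\le\alpha^3$. The single algorithm $L_{1/2}$ serves for all such pairs $(\alpha,\beta)$.
\end{corollary}
\begin{proof}
Here $A=B=\log(\beta/\alpha)$ and $g=2\log\alpha$. So $AB\le g^2$ means $\beta\le\alpha^3$, and then $\theta=1/2$ satisfies the inequalities in Theorem \ref{thm:bounded}(i).
\end{proof}

\begin{remark}
The trivial partitions must be excluded here. If $\alpha<\beta$, any distance can be changed into a multiple of any other by finitely many steps permitted for a trivial partition. An algorithm that ever returns such a partition is therefore constant.
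\end{remark}

\begin{remark}
Taking $I=\{1\}$ and $J=[1,\beta]$, for all $\beta$, shows that $L_1$ is Outer Consistent: its output survives every increase of inter-cluster distances that leaves the others fixed. In the same way $L_0$ is Inner Consistent. Thus the impossibility results of \cite{ABL} for these two axioms depend on the trivial partitions.
\end{remark}

\begin{remark}
A familiar heuristic cuts the Single Linkage dendrogram at the first $j$ that maximises $h_{j+1}/h_j$. It also attains the bound in Corollary \ref{cor:kleinberg}. By Lemma \ref{lem:heights}, the chosen ratio is multiplied by at least $\alpha^2$, and every other ratio by at most $\beta/\alpha\le\alpha^2$. In this sense, no scale-invariant algorithm that returns two nested non-trivial partitions is more consistent than the heuristic.
\end{remark}

\section{Graph Clustering}\label{sec:graphs}

Following \cite[Section 3]{SS}, fix a connected simple graph $G$ with vertex set $X$, and let a distance be a positive function on the edges of $G$. A partition is \emph{connected} if each of its clusters induces a connected subgraph, and \emph{Connected-Richness} asks that every connected partition be returned. Accordingly, we now require Robust Richness only for connected non-trivial partitions. The other axioms keep their form.

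\begin{theorem}
Let $G$ be a connected graph with $n\ge4$ vertices. Theorems \ref{thm:possibility}, \ref{thm:impossibility}, \ref{thm:main}, \ref{thm:uniqueness} and \ref{thm:bounded}, and their corollaries, hold on $G$ if `non-trivial partition' is read as `connected non-trivial partition' and Richness is omitted. If $G$ is not a tree, Richness can instead be replaced by Connected-Richness.
\end{theorem}
\begin{proof}
Run the procedure of Section \ref{sec:linkage} on the edges of $G$. As $G$ is connected, it accepts $n-1$ edges, and Lemmas \ref{lem:heights} and \ref{lem:test} hold with the same proofs. Completeness of the graph was used in only three places.

First, in the proof of Robust Richness the intra-cluster edges must span each cluster. This is what connectedness of the partition means. Secondly, the impossibility results need non-trivial partitions $\cP\prec\cQ$ to which the axioms apply. Take the components of one edge, and of that edge together with a second one, in a spanning tree of $G$. These partitions are connected, and have $n-1$ and $n-2\ge2$ clusters. The distances $[a,b,c]$ and the functions $D_\cP$ and $D_\cQ$ are then restricted to the edges of $G$. Thirdly, to obtain $\{X\}$ from $L^*_\theta$ we need a non-constant distance with equal merge heights. If $G$ has a cycle, give length $2$ to one edge of that cycle and length $1$ to all other edges.
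\end{proof}

The possibility theorem for graphs in \cite{SS} allows all expansive maps, but its algorithm reaches only the partitions compatible with a fixed labelling of the vertices. For $0<\theta<1$, on any connected graph with a cycle, $L_\theta^*$ allows the smaller family $\cH_\theta$, reaches every connected partition, and uses no labelling.

\section{Conclusions}

Monotonic Consistency reconciles Kleinberg's axioms, but no scale-invariant algorithm that satisfies it can recognise every block structure in the presence of small noise. We determined, among regular families of expansive maps, exactly how much of the axiom can be kept. The maximal families lie on the curve $(\rho^+-1)(\rho^--1)=4$ and at its two ends, and each is served by a stopping rule for Single Linkage. The same comparison of rates gives the exact point at which Kleinberg's own theorem starts to hold when distances change by bounded factors. Neither threshold depends on the number of points or on the underlying graph.

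Two questions remain. One is to describe the compatible families that are not regular, where the position of a change in rate matters as well as its size. The other is to find all algorithms that satisfy our axioms for $\cH_\theta$; Theorem \ref{thm:uniqueness} addresses only dendrograms with three levels.

\end{document}
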